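# When Does an Open Buffer Hurt? Peak Age of Information for Single Buffer Systems with Dependent Vacations and Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a single buffer queue with Poisson updates of rate $\lambda$, i.i.d. service times and multiple vacations, and we ask when accepting packets during service is harmful. Xu, Hou and Gautam proved that, for i.i.d. vacations, the Buffer Relaxation System (BRS) never has a larger expected Peak Age of Information (PAoI) than the Conventional Buffer System (CBS). They also found that this order can reverse in polling systems. We separate two possible causes: dependence among the vacations, and feedback from the services to the vacations. Dependence alone never reverses the order, since BRS has a strictly smaller PAoI for every stationary ergodic vacation sequence of finite positive mean that is independent of the arrivals and services. For i.i.d. vacations we strengthen the comparison to the increasing convex order, which can fail under dependence. If the vacations react to the preceding service but start afresh with each service, BRS loses at most $1/(e\lambda)$, and this constant is sharp. With both feedback and memory there is no bound: in a four-queue Markovian polling system, a queue that relaxes only its own buffer can multiply its own PAoI by an arbitrarily large factor. We also give sharp bounds on the loss in time-average age for i.i.d. vacations.

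## 1 Introduction

A monitor that acts on remote measurements needs them to be recent. The usual measures of freshness are the time-average Age of Information (AoI) [2] and the mean age just before an update, called the Peak Age of Information (PAoI) [3]. The server that handles the updates is often absent, because it sleeps or attends to other sources. These absences are modeled as vacations.

A source with a one-packet buffer then has a simple choice. It can discard the packets generated during its own service (CBS), or keep the newest one for the server's next visit (BRS) [4], [5]. Xu, Hou and Gautam [1, Theorem 8] proved that BRS has no larger PAoI when the vacations are i.i.d. Their computations for a heavily loaded polling system show the opposite order [1, Table 4], which they attribute to the vacations not being i.i.d.

A polling system departs from the i.i.d. model in two ways. Its vacations have *memory*, as one long tour tends to produce another. They are also subject to *feedback*, as serving one queue gives the other buffers time to fill. Moreover, the computations in [1] relax all buffers at once, so they do not show whether a queue is hurt by its own choice. This leads to the following questions:

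- Can dependence among the vacations, by itself, make BRS worse than CBS?
- Can a queue lose by relaxing only its own buffer, and by how much?
- Does the advantage of BRS extend beyond the mean of the peak age?

There are two difficulties. The extra packets delivered by BRS have waited through a whole vacation, so more frequent updates must be weighed against staler ones. Also, the proof in [1] subtracts two renewal formulas, which are unavailable under general dependence. Our main tool is a truncation argument showing that the vacation just before a service is stochastically shorter under BRS, whatever the dependence among exogenous vacations.

All our results assume Poisson arrivals and i.i.d. service times. The contributions are as follows:

- For stationary ergodic vacations that are independent of the arrivals and services, BRS has a strictly smaller PAoI (Theorem 6).
- For i.i.d. vacations, BRS is no worse for any increasing convex penalty on the peak age (Theorem 2). This can fail for periodic vacations (Theorem 7).
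- If the vacations may depend on the preceding service but restart with each service, BRS increases the PAoI by at most $1/(e\lambda)$, and by at most about 4%. Both bounds are sharp (Theorem 8).
- In Markovian polling with four queues, relaxing one buffer can increase that queue's PAoI, and decrease its throughput, by an arbitrarily large factor (Theorem 9).
- For i.i.d. vacations and finite second moments, BRS multiplies the AoI by at most the factor by which it multiplies the throughput. For exponential vacations and general service times, the worst-case factor is about $1.466$ (Theorem 3).

Table 1 collects the results on the peak age.

| | No feedback | Feedback |
|---|---|---|
| **Restart at each service** | No worse in increasing convex order | PAoI loss at most $1/(e\lambda)$ |
| **Memory across services** | Smaller PAoI, but the increasing convex order can fail | PAoI ratio unbounded |

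*Table 1: BRS compared with CBS.*

Section 2 reviews earlier work and Section 3 gives the model. Sections 4, 5 and 6 treat i.i.d. vacations, dependent vacations and feedback. Section 7 gives a numerical example and Section 8 concludes.

## 2 Related Work

Without vacations, CBS and BRS are the M/G/1/1 and M/G/1/2\* queues. Costa et al. [3] analyzed both for exponential service. Inoue et al. [6] and Kesidis et al. [7] obtained age distributions and comparisons for small-buffer queues with general service. Zou et al. [8] showed that waiting before service can reduce the AoI while increasing the PAoI. Gandarias et al. [9] bounded AoI ratios between small-buffer systems with exponential service, and Inoue and Mandjes [10] applied stochastic orders to the age in queues with background traffic.

The closest work is [1], from which we take the model, the decomposition of the peak age and the comparison problem. Xu et al. [11] later studied a server whose decision to sleep depends on the last service time, with arrivals during service always rejected. Dorsman et al. [12] studied queue lengths under one-dependent vacations.

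Single buffer polling systems with both buffer rules were solved by Takine et al. [4] and Chung et al. [5], and Kofman [13] discussed the dependence of their vacations. Levy et al. [14] ordered polling disciplines by workload. Paradoxical effects of added capacity or of admission control are known in other queueing models [15]–[17].

To our knowledge, the inequality between means for i.i.d. vacations in [1] is the most general peak age comparison of CBS and BRS so far. We strengthen its conclusion, remove its independence assumption, and determine how badly it can fail under feedback.

## 3 System Model

Packets arrive as a Poisson process of rate $\lambda$. Service times are i.i.d. copies of $H$, independent of the arrivals, with $0<h=E[H]<\infty$. Vacation $n$ has length $V_n\ge0$ and ends with *poll* $n$. If the buffer is occupied at a poll, the server serves that packet without preemption and then starts the next vacation. Otherwise the next vacation starts at once. An admitted packet replaces any waiting packet. CBS admits packets only during vacations, whereas BRS admits them at all times.

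Let $G_l$ and $H_l$ be the waiting and service times of the $l$th served packet. Let $I_l$ be the time between the starts of services $l-1$ and $l$. As in [1], the $l$th age peak is $A_l=G_{l-1}+I_l+H_l$. We write $A,G,I$ for variables with the long-run distributions over services. The throughput is $1/E[I]$, the AoI is denoted by $E[\Delta]$, and the PAoI is
$$E[A]=E[G]+E[I]+h. \tag{1}$$

We use two classes of vacations.

- **Exogenous vacations.** The sequence $(V_n)_{n\in\mathbb Z}$ is stationary, ergodic, and independent of the arrivals and service times. Its marginal $V$ satisfies $0<E[V]<\infty$. Periodic sequences with a uniform random phase are included.
- **Restarting vacations.** Each service comes with a vector $(H;V_1,V_2,\dots)$ listing its length and the vacations that follow it, which are used until the next service. These vectors are i.i.d. and independent of the arrivals. Their joint law is arbitrary, provided that $\sum_jV_j=\infty$ almost surely and $E[I_{CBS}]<\infty$.

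By *i.i.d. vacations* we mean exogenous vacations that are i.i.d. They belong to both classes. In that case $G_{l-1},I_l,H_l$ are independent, and [1, Eq. (2)] gives
$$E[\Delta]=\frac{E[I^2]}{2E[I]}+E[G]+h. \tag{2}$$

We write $X\le_{st}X'$ for the usual stochastic order. We write $X\le_{icx}X'$ if $E[\varphi(X)]\le E[\varphi(X')]$ for all increasing convex $\varphi$. It suffices to check the functions $\varphi(x)=(x-t)^+$ [18, Section 4.A].

Let $T$ be an independent exponential variable of rate $\lambda$, and put
$$f(x)=1-e^{-\lambda x},\qquad a=E[e^{-\lambda V}],\qquad b=E[e^{-\lambda H}],\qquad q=1-b.$$
We need the following conditional laws:
$$\hat V\sim(V\mid T<V),\qquad \check V\sim(V\mid T>V),\qquad G_0\sim(T\mid T<V),$$
$$\hat H\sim(H\mid T<H),\qquad \check H\sim(H\mid T>H),\qquad Y\sim(T\mid T<H).$$
A hat marks a period that contains an arrival, and a check marks one that does not. The variables $G_0$ and $Y$ are the times from the last arrival to the end of a vacation and of a service, given that there is an arrival. From the definitions,
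$$\check V\le_{st}V\le_{st}\hat V,\qquad Y\le_{st}\hat H,\qquad Y\le_{st}T. \tag{3}$$

In sums of these generic variables the terms are independent, and $H'$ is another copy of $H$. **In all proofs we choose the time unit so that $\lambda=1$.** We then have
$$E[T;\,T<x]=f(x)-xe^{-x}. \tag{4}$$

**Lemma 1.** *For exogenous vacations, $A_{CBS}$ has the law of $T+H+\hat V+H'$.*

*Proof.* Delete the service periods from the time axis. The admitted arrivals then form a Poisson process independent of the vacations and service times. Consider the last arrival before poll $n-1$. Its distance $T$ from that poll is exponential, and is independent of the vacations and of later arrivals. This packet is the last one served before vacation $n$, and its own service is the only service between its arrival and that vacation.

Hence, if poll $n$ starts a service, the resulting peak is $T+H+V_n+H'$. Poll $n$ starts a service exactly when vacation $n$ contains an arrival. Conditioning on this event changes only the law of $V_n$, to that of $\hat V$. ∎

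## 4 System Comparison with i.i.d. Vacations

Let $K$ be the total length of the arrival-free vacations that precede the first vacation containing an arrival. Then $K$ is $0$ with probability $1-a$, and has the law of $\check V+K$ with probability $a$. With $V^*(s)=E[e^{-sV}]$ and $\lambda=1$,
$$E[e^{-sK}]=\frac{1-a}{1-V^*(1+s)},\qquad E[e^{-sG_0}]=\frac{1-V^*(1+s)}{(1+s)(1-a)}.$$
Multiplying these gives
$$K+G_0\overset{d}{=}T. \tag{5}$$
Under CBS we have $I\overset d=H+B$, where $B=K+\hat V$, and $G\overset d=G_0$.

Now start both systems at the beginning of a service, with the same inputs. Up to the next service they differ only on the event
$$\mathcal E=\{\text{the service contains an arrival and the first vacation does not}\},$$
which has probability $aq$. On $\mathcal E$, the BRS cycle has length $\hat H+\check V$, and the CBS cycle is longer by an independent copy of $B$. Also,
$$G_{BRS}\overset d=\begin{cases}G_0&\text{with probability }1-aq,\\ \check V+Y&\text{with probability }aq.\end{cases} \tag{6}$$

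### 4.1 Peak Age Distribution

**Theorem 2.** *For i.i.d. vacations, $A_{BRS}\le_{icx}A_{CBS}$.*

*Proof.* Condition on whether the service contains an arrival. Then $I_{BRS}$ is $\hat H+V$ with probability $q$, and $\check H+K+\hat V$ with probability $b$. By (3), $I_{BRS}\le_{st}\hat V+J$, where
$$J=\begin{cases}\hat H&\text{with probability }q,\\ \check H+K&\text{with probability }b.\end{cases}$$
Fix $t$ and write $\langle Z\rangle=E[(H'+\hat V+Z-t)^+]$. By Lemma 1 and the independence of the three parts of a peak, it suffices to prove $\langle J+G_{BRS}\rangle\le\langle H+T\rangle$.

Use (5), split $H$ into $\check H$ and $\hat H$, and in the second case split $K$ according to the first vacation. This gives
$$\begin{aligned}\langle H+T\rangle&=b\langle\check H+K+G_0\rangle+q(1-a)\langle\hat H+G_0\rangle+qa\langle\hat H+\check V+T\rangle\\&=\langle J+G_0\rangle+aq\big[\langle\hat H+\check V+T\rangle-\langle\hat H+G_0\rangle\big].\end{aligned}$$
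By (6),
$$\langle J+G_{BRS}\rangle=\langle J+G_0\rangle+aq\big[\langle J+\check V+Y\rangle-\langle J+G_0\rangle\big].$$

By the memoryless property, $T$ is a mixture of $Y$ and $\check H+T$ with weights $q$ and $b$. Put $D=\check H+\check V+K$. This mixture, (5) and the definition of $J$ give
$$\begin{aligned}\langle\hat H+\check V+T\rangle&=q\langle\hat H+\check V+Y\rangle+b\langle\hat H+G_0+D\rangle,\\ \langle J+\check V+Y\rangle&=q\langle\hat H+\check V+Y\rangle+b\langle Y+D\rangle,\\ \langle J+G_0\rangle&=q\langle\hat H+G_0\rangle+b\langle\check H+T\rangle.\end{aligned}$$
Therefore
$$\frac{\langle H+T\rangle-\langle J+G_{BRS}\rangle}{aqb}=\big[\langle\hat H+G_0+D\rangle-\langle\hat H+G_0\rangle\big]-\big[\langle Y+D\rangle-\langle Y\rangle\big]+\big[\langle\check H+T\rangle-\langle Y\rangle\big].$$
By convexity, $x\mapsto\langle x+D\rangle-\langle x\rangle$ is nondecreasing. Since $Y\le_{st}\hat H+G_0$, the first bracket is at least the second. The third bracket is nonnegative because $Y\le_{st}T$. ∎

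In particular, no moment of order at least one of the peak age is larger under BRS. The same proof with $a=1$, $K=T$ and $\hat V=\check V=G_0=0$ orders the peak ages of M/G/1/2\* and M/G/1/1.

The order cannot be improved to $\le_{st}$. Take $V=1$, and let $H$ be $0$ or $2$ with equal probabilities. Up to a null event, a peak is at most $2$ exactly when its two services have length $0$, its cycle has one vacation, and its waiting time is at most $1$. By (6),
$$P(A_{BRS}\le2)=\tfrac14(1-a)(1-aq)<\tfrac14(1-a)=P(A_{CBS}\le 2).$$

### 4.2 Time-Average Age

For exponential service and vacation times, it was observed in [1] that BRS can have a slightly larger AoI than CBS. We determine the worst case for general distributions. Let $\beta=E[B]=E[V]/(1-a)$. By the coupling above, BRS multiplies the throughput by
$$\gamma=\frac{E[I_{CBS}]}{E[I_{BRS}]}=\frac{h+\beta}{h+(1-aq)\beta}.$$

**Theorem 3.** *Suppose that the vacations are i.i.d. and that $E[H^2]$ and $E[V^2]$ are finite. Then*
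$$E[\Delta_{BRS}]\le\gamma\,E[\Delta_{CBS}].$$
*If $a\le1/(1+\lambda E[V])$, as holds for exponential and deterministic vacations, then*
$$\frac{E[\Delta_{BRS}]}{E[\Delta_{CBS}]}\le\frac{x_0+2}{x_0+1}\approx1.466,$$
*where $x_0>0$ solves $e^{x}=x+2$. This constant is best possible even for exponential vacations. Without the condition on $a$, the ratio is unbounded.*

*Proof.* See Appendix A. ∎

## 5 System Comparison with Dependent Vacations

We now allow arbitrary exogenous vacations. Consider the recursion
$$p_n=f(V_n)+q\,e^{-\lambda V_n}p_{n-1}=1-e^{-\lambda V_n}(1-qp_{n-1}). \tag{7}$$
Each step is a contraction of $[0,1]$ with modulus at most $q<1$. Hence (7) has a unique solution in $[0,1]$, obtained by iterating from the remote past as in Loynes' construction [19]. This solution is stationary. It is also nondecreasing in the sequence $(V_n)$, because the right side of (7) is nondecreasing in both $V_n$ and $p_{n-1}$. Put
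$$\alpha_{CBS}=E[f(V)],\qquad\alpha_{BRS}=E[p_0],\qquad c=\frac{E[He^{-\lambda H}]}{q}.$$

**Lemma 4.** *For exogenous vacations, $\alpha_{CBS}$ and $\alpha_{BRS}$ are the fractions of polls that start a service in the two systems, and*
$$E[A_{BRS}]=2h+\frac1\lambda+\frac{E[V_0p_0]}{E[p_0]}-c\Big(1-\frac{\alpha_{CBS}}{\alpha_{BRS}}\Big).$$

*Proof.* The statement about $\alpha_{CBS}$ is immediate. For BRS, attach to every poll an independent potential service, together with its arrivals. Let $X_n$ indicate that poll $n$ starts a service. Then $X_n=1$ exactly when vacation $n$ contains an arrival, or $X_{n-1}=1$ and the service at poll $n-1$ contains one.

Each potential service is arrival-free with probability $b>0$, and such a service erases the influence of the past. The system therefore couples in finite time with a stationary version. That version is a shift-equivariant function of $(V_n)$ and an independent i.i.d. sequence, so it is ergodic. The probabilities $P(X_n=1\mid(V_j)_{j\in\mathbb Z})$ satisfy (7) and hence equal $p_n$. The ergodic theorem now gives
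$$E[I]=h+E[V]/\alpha_{BRS}.$$

Given the vacations, poll $0$ serves a packet that arrived during the preceding service with probability $p_0-f(V_0)$. Such a packet has waited $V_0+Y$, and $E[Y]=1-c$ by (4). Adding the packets that arrive during vacation $0$, we get
$$\alpha_{BRS}E[G]=E[f(V)-Ve^{-V}]+E\big[(p_0-f(V_0))(V_0+1-c)\big].$$
Consequently,
$$E[V]+\alpha_{BRS}E[G]=E[V_0p_0]+\alpha_{BRS}-c(\alpha_{BRS}-\alpha_{CBS}).$$
Substituting into (1) completes the proof. ∎

The vacation just before a service is sampled with weight $p_0$ under BRS and with weight $f(V_0)$ under CBS. The first weight depends on the entire past, which may be correlated with $V_0$ in any way. The two sampled laws are nevertheless always ordered.

**Lemma 5.** *For exogenous vacations and every $t\ge0$,*
$$\frac{E[p_0;\,V_0>t]}{E[p_0]}\le\frac{E[f(V_0);\,V_0>t]}{E[f(V_0)]}.$$

*Proof.* Let $C=1/(1-qe^{-t})$. If all vacations equal $t$, the solution of (7) is the constant $Cf(t)$. Let $p^+$ and $p^-$ be the solutions for the stationary sequences $V_n^+=\max(V_n,t)$ and $V_n^-=\min(V_n,t)$. By monotonicity,
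$$p_0^-\le p_0\le p_0^+,\qquad p_0^-\le Cf(t)\le p_0^+. \tag{8}$$

Take expectations in (7) for $p^+$. Since $e^{-V_0^+}\le e^{-t}$ and $E[p^+_{-1}]=E[p_0^+]$, we obtain
$$E[p_0^+]\le C\,E[f(V_0^+)].$$
On $\{V_0\le t\}$, (8) gives $p_0^+\ge Cf(V_0^+)$. Subtracting the contribution of this event leaves
$$E[p_0;V_0>t]\le E[p_0^+;V_0>t]\le C\,E[f(V_0);V_0>t]. \tag{9}$$

Similarly, $e^{-V_0^-}\ge e^{-t}$ gives $E[p_0^-]\ge C\,E[f(V_0^-)]$. On $\{V_0>t\}$, (8) gives $p_0^-\le Cf(V_0^-)$. Hence
$$E[p_0;V_0\le t]\ge E[p_0^-;V_0\le t]\ge C\,E[f(V_0);V_0\le t]. \tag{10}$$

The same constant appears in (9) and (10), so
$$E[p_0;V_0>t]\;E[f(V_0);V_0\le t]\le E[f(V_0);V_0>t]\;E[p_0;V_0\le t].$$
Adding $E[p_0;V_0>t]\,E[f(V_0);V_0>t]$ to both sides proves the lemma. ∎

**Theorem 6.** *For all exogenous vacations,*
$$E[A_{CBS}]-E[A_{BRS}]\ \ge\ c\Big(1-\frac{\alpha_{CBS}}{\alpha_{BRS}}\Big)\ >\ 0.$$
*The first inequality is an equality for constant vacations.*

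*Proof.* Lemma 1 gives $E[A_{CBS}]=2h+1+E[\hat V]$. Integrating Lemma 5 over $t$ gives $E[V_0p_0]/E[p_0]\le E[\hat V]$, with equality for constant vacations. Lemma 4 then yields the first inequality. The second holds because $c>0$ and $\alpha_{BRS}-\alpha_{CBS}=qE[e^{-V_0}p_{-1}]>0$. ∎

To interpret this for a polling system in steady state, record the vacations seen by one queue and replay them to a queue with fresh arrivals and service times. All dependence among the vacations is preserved, but BRS now has the smaller PAoI. A reversal therefore requires the vacation process to change when the buffer rule changes.

Although the comparison of means survives dependence, Theorem 2 does not.

**Theorem 7.** *There are a constant service time, a periodic exogenous vacation sequence and a number $t$ such that $E[(A_{BRS}-t)^+]>E[(A_{CBS}-t)^+]$.*

*Proof.* See Appendix B. ∎

## 6 System Comparison with Feedback

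We use the polling model of [1], [5]. Queue $i$ has a single buffer, Poisson arrivals of rate $\lambda_i$ and i.i.d. service times $H_i$. After visiting queue $i$, the server moves to queue $j$ with probability $p_{ij}$, which takes an independent switchover time $U_{ij}$. All metrics refer to queue 1. **Only queue 1 changes its buffer rule, and the other queues always use CBS.**

### 6.1 Restarting Vacations

Define
$$\kappa=\sup_{x,v\ge0}\frac{e^{-v}\big(v(1-e^{-x})-xe^{-x}\big)}{1+2x+v(1-e^{-v})}.$$
Numerically, $\kappa\approx0.04$, with the maximum near $(x,v)=(2.3,1.1)$.

**Theorem 8.** *For restarting vacations,*
$$E[A_{BRS}]\le E[A_{CBS}]+\frac{1}{e\lambda}\qquad\text{and}\qquad E[A_{BRS}]\le(1+\kappa)E[A_{CBS}].$$
*Both constants are best possible. The first is approached by cyclic polling systems with two queues and constant service and switchover times.*

*Proof.* By (1), we need only compare the mean of a cycle length plus the waiting time of the packet selected at its end. Run one cycle of each system with the same inputs. They differ only on the event $\mathcal E$ of Section 4.

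When the first vacation is arrival-free, let $R$ be the remaining length of the CBS cycle after that vacation, plus the waiting time of the next CBS packet. On $\mathcal E$, let $Y$ be the time from the last arrival in the service to its end. On this event the compared quantity is $H+V_1+R$ under CBS and $H+2V_1+Y$ under BRS. Thus
$$E[A_{BRS}]-E[A_{CBS}]=E[V_1+Y-R;\,\mathcal E]. \tag{11}$$

The variable $R$ is at least the time from the end of the first vacation to the next arrival. That time has mean $1$ and is independent of the past. Conditioning on $(H,V_1)$ and using (4), we get
$$E[A_{BRS}]-E[A_{CBS}]\le E\big[e^{-V_1}\big(V_1f(H)-He^{-H}\big)\big]. \tag{12}$$
The right side is at most $\sup_v ve^{-v}=1/e$. The same bound on $R$ gives
$$E[A_{CBS}]\ge2h+E\big[V_1+(f(V_1)-V_1e^{-V_1})+e^{-V_1}\big]=E[1+2H+V_1f(V_1)]. \tag{13}$$
Comparing the integrands in (12) and (13) proves the second bound.

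For sharpness, take $H=x$, $V_1=v$ and $V_j=\varepsilon$ for $j\ge2$. Then $1\le E[R]\le1+2\varepsilon$, so (12) and (13) become equalities as $\varepsilon\to0$. Hence $\kappa$ is best possible.

Finally, consider two queues polled cyclically, with
$$\lambda_1=1,\quad H_1=h,\quad\lambda_2=h^{-1/2},\quad H_2=1,\quad U_{12}=1/h,\quad U_{21}=0.$$
Buffer 2 is empty whenever queue 1 is polled, so the vacations of queue 1 restart. Let $h\to\infty$. The first vacation after a service has length $1+1/h$ with probability tending to one, and length $1/h$ otherwise. Hence $P(\mathcal E)\to1/e$, and both $E[V_1\mid\mathcal E]$ and $E[Y\mid\mathcal E]$ tend to $1$.

On $\mathcal E$, let $T$ be the time from the end of the first vacation to the next arrival at queue 1. Then $R$ is at most $T$ plus twice the length of the vacation containing that arrival. This vacation includes a service of queue 2 only if queue 2 has an arrival within time $T+1/h$. That event has probability at most $\lambda_2(1+1/h)$, which tends to zero. Thus $E[R\mid\mathcal E]\to1$, and (11) tends to $1/e$. ∎

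### 6.2 Markovian Polling Systems

Memory without feedback causes no loss in PAoI, and feedback without memory causes a small one. Their combination can cause an arbitrarily large loss.

**Theorem 9.** *For every $C>0$ there is a four-queue polling system, with irreducible Markovian routing and bounded service and switchover times, in which changing only queue 1 from CBS to BRS multiplies its PAoI by more than $C$ and divides its throughput by more than $C$.*

In the construction, nearly all of the server's time is spent at queue 4. Queue 1 is served mostly during occasional long exchanges between queues 2 and 3, and each exchange costs at most one service of queue 4. Under BRS, queue 1 also produces bursts of its own. These increase its number of services by only a bounded factor, but they give buffer 4 time to fill far more often.

*Proof.* Fix an integer $M\ge3$, put $h=\ln M$, and let $L\ge h$ be large. The parameters are as follows:

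- Queue 1 has $\lambda_1=1$ and $H_1=h$.
- Queues 2 and 3 have $\lambda_2=\lambda_3=2h/L$ and $H_2=H_3=L$.
- Queue 4 has $\lambda_4=1/(Mh)$. Its service time is $L^3$ with probability $1/L$, and $0$ otherwise.
- The routing is $p_{12}=p_{23}=p_{41}=1$, $p_{34}=1/L$ and $p_{31}=1-1/L$.
- The switchover $U_{41}$ is $L$ with probability $1/M$, and $1$ otherwise. All other switchovers are zero.

A *round* begins with $U_{41}$ and ends when the server next leaves queue 4. It contains an independent geometric number of *laps* through queues 1, 2, 3, with mean $L$. Buffer 4 is empty at the start of a round, and the occupancies of buffers 1–3 at these instants form a finite Markov chain.

**Step 1: the limit $L\to\infty$.** This step applies to both rules. Call a lap idle if it contains no service. After an idle lap, buffers 1–3 are empty and no time passes, so all later laps of the round are idle.

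Imagine that the laps continue indefinitely, and start from any state at the beginning of a lap. Suppose that queues 2 and 3 get no arrival in this lap or the next, and that queue 1 gets none in the next. Then the two laps last at most $2L+h$ and $h$, and the third is idle. This has probability at least $e^{-2\lambda_2(2L+2h)-h}\ge M^{-17}$. The number of non-idle laps therefore has a geometric tail, uniformly in $L$ and in the initial state.

It follows that, uniformly in the initial state, all of the following hold with probability tending to one:

1. The round reaches an idle lap.
2. Any service of queue 4 has length $0$.
3. Queues 2 and 3 receive packets only during periods of length $L$.
4. Queues 1 and 4 receive a packet during every period of length $L$.

By properties 1 and 2, the next round starts empty with probability tending to one. For large $L$ the chain thus has a unique stationary law, and this law concentrates on the empty state.

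Define an *ideal round* to start empty and obey properties 1–4. In it, each of queues 2 and 3, when not in service, receives a packet during a period of length $L$ with probability $\rho=1-M^{-2}$. Let $n_i$ be the mean number of services of queue $i$ in an ideal round. The uniform tail bound gives uniform integrability, so the stationary mean number of services per round, $n_i(L)$, tends to $n_i$.

The mean round length is $L^2n_4(L)+O(L)$, and $E[I]$ is this length divided by $n_1(L)$. Also $0\le E[G]\le1$, because a waiting time is a truncated exponential variable, given the time for which the buffer has been open since the previous poll. By (1),
$$\lim_{L\to\infty}\frac{E[A]}{L^2}=\lim_{L\to\infty}\frac{E[I]}{L^2}=\frac{n_4}{n_1}. \tag{14}$$

**Step 2: services of queue 1.** A service of queue 1 is arrival-free with probability $e^{-h}=1/M$. Let $\Gamma$ be geometric on $\{1,2,\dots\}$ with mean $M$.

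If $U_{41}=1$, queues 2 and 3 are not served in the ideal round. With probability $1-e^{-1}$, queue 1 is occupied at its first poll. It is then served once under CBS and $\Gamma$ times under BRS. Otherwise it is not served.

If $U_{41}=L$, let $Z$ be the number of laps in which queue 2 or 3 is served. These are the first $Z$ laps. Queue 1 is served $Z+1$ times under CBS and $Z+\Gamma$ times under BRS.

Queue 2 is served in the first lap with probability $\rho$. If it is served in some lap, it is served in the next with probability at least $\rho^2$, through an intervening service of queue 3. Conversely, for $j\ge1$, the event $Z\ge j+1$ requires an arrival at queue 2 during a service of queue 3 in lap $j$. Hence $\rho^{2j-1}\le P(Z\ge j)\le\rho^{j-1}$, and
$$\frac{M^2}3\le\frac{\rho}{1-\rho^2}\le E[Z]\le\frac1{1-\rho}=M^2.$$
Since $U_{41}=L$ has probability $1/M$, we obtain
$$n_1^{CBS}\ge M/3,\qquad n_1^{BRS}\le2M.$$

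**Step 3: services of queue 4.** Under CBS, if $U_{41}=1$, at most $1+h$ time units pass before queue 4 is polled. As $h\ge1$,
$$n_4^{CBS}\le\frac1M+\lambda_4(1+h)\le\frac3M.$$
Under BRS, a burst of length $h\Gamma$ leaves buffer 4 empty with probability at most
$$E[e^{-\Gamma/M}]=\frac{1/M}{e^{1/M}-1+1/M}\le\frac12.$$
Therefore $n_4^{BRS}\ge(1-1/M)(1-e^{-1})/2\ge1/5$.

Combining these estimates,
$$\frac{n_4^{BRS}/n_1^{BRS}}{n_4^{CBS}/n_1^{CBS}}\ge\frac{1/(10M)}{9/M^2}=\frac M{90}.$$
Choose $M>90C$, and then choose $L$ large enough in (14). ∎

## 7 Numerical Study

Let $\lambda=1$ and $H=1$, and let the vacations take the values $0$ and $2$ equally often. Table 2 evaluates Lemmas 1 and 4 for three ways of ordering them. The last column is the upper bound on $E[A_{BRS}]$ from Theorem 6.

| Order of vacations | $\alpha_{BRS}$ | $E[A_{CBS}]$ | $E[A_{BRS}]$ | Upper bound |
|---|---|---|---|---|
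| Alternating | 0.746 | 5 | 3.981 | 4.755 |
| i.i.d. | 0.674 | 5 | 4.159 | 4.791 |
| Long constant blocks (limit) | 0.473 | 5 | 4.950 | 4.950 |

*Table 2: PAoI for vacation sequences with the same marginal law.*

The i.i.d. row agrees with the formulas in [1]. Dependence changes the gain from BRS by a factor of about twenty, but does not change its sign. The bound of Theorem 6 is attained in the limit of long blocks.

## 8 Concluding Remarks

We examined why buffer relaxation can lose its PAoI advantage outside the i.i.d. model. No dependence among exogenous vacations removes that advantage, although dependence can destroy the increasing convex order that holds for i.i.d. vacations. Feedback that restarts with each service costs at most $1/(e\lambda)$. Feedback with memory can cost an arbitrarily large factor, even when only one queue changes its rule.

The example in Theorem 9 uses a rarely visited queue with highly variable service times. We do not know whether a queue's loss from its own relaxation is bounded by a universal factor under cyclic routing, or when all service times are exponential.

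## References

[1] J. Xu, I-H. Hou, and N. Gautam, "Age of information for single buffer systems with vacation server," *IEEE Trans. Netw. Sci. Eng.*, 2022; arXiv:2004.11847.

[2] S. Kaul, R. Yates, and M. Gruteser, "Real-time status: How often should one update?" in *Proc. IEEE INFOCOM*, 2012.

[3] M. Costa, M. Codreanu, and A. Ephremides, "On the age of information in status update systems with packet management," *IEEE Trans. Inf. Theory*, vol. 62, 2016.

[4] T. Takine, Y. Takahashi, and T. Hasegawa, "Exact analysis of asymmetric polling systems with single buffers," *IEEE Trans. Commun.*, vol. 36, 1988.

[5] H. Chung, C. K. Un, and W. Y. Jung, "Performance analysis of Markovian polling systems with single buffers," *Perform. Eval.*, vol. 19, 1994.

[6] Y. Inoue, H. Masuyama, T. Takine, and T. Tanaka, "A general formula for the stationary distribution of the age of information and its application to single-server queues," *IEEE Trans. Inf. Theory*, vol. 65, 2019.

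[7] G. Kesidis, T. Konstantopoulos, and M. A. Zazanis, "Age of information without service preemption," arXiv:2104.08050.

[8] P. Zou, O. Ozel, and S. Subramaniam, "Waiting before serving: A companion to packet management in status update systems," *IEEE Trans. Inf. Theory*, vol. 66, 2020.

[9] B. Gandarias, J. Doncel, and M. Assaad, "On the age of information of processor sharing systems," arXiv:2309.02083.

[10] Y. Inoue and M. Mandjes, "Characterizing the age of information with multiple coexisting data streams," arXiv:2404.15623.

[11] J. Xu, X. Wu, Q. Huang, and P. Sun, "How should the server sleep? Age-energy tradeoff in sleep-wake server systems," arXiv:2204.12020.

[12] J. L. Dorsman, O. J. Boxma, and M. Vlasiou, "Marginal queue length approximations for a two-layered network with correlated queues," arXiv:1412.7348.

[13] D. Kofman, "Blocking probability, throughput and waiting time in finite capacity polling systems," *Queueing Syst.*, vol. 14, 1993.

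[14] H. Levy, M. Sidi, and O. J. Boxma, "Dominance relations in polling systems," *Queueing Syst.*, vol. 6, 1990.

[15] J. E. Cohen and F. P. Kelly, "A paradox of congestion in a queuing network," *J. Appl. Probab.*, vol. 27, 1990.

[16] H.-Q. Ye, "A paradox for admission control of multiclass queueing network with differentiated service," arXiv:math/0610784.

[17] R. Jacobovic and D. Stiebel, "When does admission control reduce congestion? A stochastic ordering approach," arXiv:2607.29439.

[18] M. Shaked and J. G. Shanthikumar, *Stochastic Orders*. Springer, 2007.

[19] R. M. Loynes, "The stability of a queue with non-independent inter-arrival and service times," *Proc. Cambridge Philos. Soc.*, vol. 58, 1962.

## Appendix A: Proof for Theorem 3

Put $g=E[G_0]$, $m=E[\hat H+\check V]$ and $d=E[\check V+Y]-g$. The coupling of Section 4 gives
$$E[I_{CBS}]-E[I_{BRS}]=aq\beta,\qquad E[G_{BRS}]-g=aqd,$$
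$$E[I_{CBS}^2]-E[I_{BRS}^2]=aq\big(2m\beta+E[B^2]\big).$$
By (2),
$$E[I_{CBS}]E[\Delta_{CBS}]-E[I_{BRS}]E[\Delta_{BRS}]=aq\Big(m\beta+\tfrac12E[B^2]+\beta(g+h)-d\,E[I_{BRS}]\Big).$$
By (3), $d\le m$. By (3) and (5), $d\le E[\hat V]+1-g=\beta$. Since $E[I_{BRS}]\le h+\beta$, it follows that $d\,E[I_{BRS}]\le\beta h+m\beta$. The displayed difference is thus nonnegative, which proves the first claim.

The condition $a\le1/(1+E[V])$ is equivalent to $a\beta\le1$. Using $\beta=E[V]+a\beta$ and Jensen's inequality $b\ge e^{-h}$, we get
$$\gamma=\frac{h+E[V]+a\beta}{h+E[V]+b\,a\beta}\le\frac{h+1}{h+b}\le\frac{h+1}{h+e^{-h}}.$$
The derivative of the last expression has the sign of $(h+2)e^{-h}-1$. Its maximum is therefore attained at $h=x_0$, where it equals $(x_0+2)/(x_0+1)$.

For sharpness we use the observation in [1] that shorter cycles can increase the AoI when $E[H^2]$ is large. Given any system, replace each service time by $\varepsilon^{-2/3}$ with probability $\varepsilon$. As $\varepsilon\to0$, the values of $E[I]$, $E[G]$ and $h$ converge to the original ones. Meanwhile $E[I^2]=\varepsilon^{-1/3}+O(1)$ under both rules. By (2), the AoI ratio tends to the original value of $\gamma$.

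For $H=x_0$ and exponential vacations whose mean tends to zero, $\gamma\to(x_0+2)/(x_0+1)$. This proves that the constant is best possible.

Finally, let $H=h$ be constant, and let $V$ equal $L$ with probability $1/L$ and $0$ otherwise. As $L\to\infty$, we have $a\to1$ and $\beta\to\infty$, so $\gamma\to e^h$. Since $h$ is arbitrary, the ratio is unbounded. ∎

## Appendix B: Proof for Theorem 7

Let $H=h$ be constant, so that $q=f(h)$. Let one period of the vacation sequence be
$$\underbrace{2,\dots,2}_{N},\ \underbrace{0,\dots,0}_{k},\ 2,\ 0,\ L,$$
and put $t=2h+2+L$. Let $S$ be the mean sum of $(A_l-t)^+$ over the services of one period, and let $\nu$ be the mean number of these services. Then $E[(A-t)^+]=S/\nu$.

Under CBS, the proof of Lemma 1 shows that a vacation of length $v$ contributes $f(v)E[(T+v-2-L)^+]$ to $S$. Hence
$$S_{CBS}\le e^{-2}+(N+1)e^{-L},\qquad\nu_{CBS}\ge Nf(2).$$

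Under BRS, $\nu_{BRS}\le N+k+3$. We bound $S_{BRS}$ from below using only the service after the vacation of length $L$. That vacation contains an arrival with probability $f(L)$, independently of the following two disjoint events.

1. The isolated vacation of length $2$ contains an arrival, and so does the service that follows it. This has probability $f(2)q$. A packet with waiting time $Y$ is then served just before the vacation of length $L$, and the peak is $Y+2h+L$.

2. The $N$th vacation contains an arrival, the first poll of the zero block starts a service, its last poll does not, and the isolated vacation of length $2$ is arrival-free. This has probability $f(2)(q-q^k)e^{-2}$. The last packet served in the zero block has waiting time $Y$, and the peak is $Y+2h+2+L$.

In both cases $Y$ has the law of $T$ given $T<h$. Therefore
$$S_{BRS}\ge f(L)f(2)\Big(q\,E[(Y-2)^+]+(q-q^k)e^{-2}E[Y]\Big).$$
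Let $L$, $N$, $k$ and $h$ tend to infinity, in this order. In the last limit $q\to1$, $E[Y]\to1$ and $E[(Y-2)^+]\to e^{-2}$. The resulting lower bound on
$$\frac{E[(A_{BRS}-t)^+]}{E[(A_{CBS}-t)^+]}$$
tends to $2f(2)^2>1.49$. The ratio therefore exceeds one for suitable finite values of the parameters. ∎
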